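# Regret-based dynamics in N-person potential games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hart and Mas-Colell (2003) proved that, in two-person potential games, all regret-based dynamics bring the marginals of the time-average play to the set of Nash equilibria. We study an arbitrary number of players. For a large class of convex rules, which contains all the $l^p$ rules, the actual play converges to a single Nash equilibrium, at a polynomial rate, in every finite potential game. Conversely, every scale-invariant rule that is not convex fails in some three-person potential game, even in the sense of marginals. Among smooth, tame, scale-invariant rules, convexity is therefore necessary and sufficient. With two players, it characterizes convergence of the actual play among all scale-invariant rules.

*JEL classification:* C72; C73; D83

## 1. Introduction

A regret-based strategy chooses actions with probabilities proportional to the gradient of a function $P$, the *potential*, at the current vector of regrets (Hart and Mas-Colell, 2001). Regret-matching is the quadratic case. Theorem 4.4 of Hart and Mas-Colell (2003), henceforth HM, says that in a two-person potential game any two such strategies bring the marginals of the time-average play to the set of Nash equilibria. We ask which potentials retain this property when there are more players, and whether the play itself settles down.

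The answer turns on convexity, which has no role in the theorem of HM. For convex potentials satisfying some regularity conditions, we obtain convergence of the actual play to one equilibrium, with a rate, for any number of players and with no genericity assumption on the game. Each homogeneous potential with non-convex sublevel sets, on the other hand, has a three-person counterexample.

Viossat and Zapechelnyuk (2013) derive the two-person theorem from a comparison with fictitious play. They note that their method covers polymatrix games but not general $N$-person games. Recent work, starting with Anagnostides et al. (2025), concerns the quadratic potential. The closest is Lin et al. (2026), in discrete time with expected payoffs. They show that regret-matching converges to a single equilibrium if the players take turns or if there are two of them, and that simultaneous updating can fail in larger games. In continuous time, Anagnostides et al. (2026) prove convergence to a single equilibrium for Euclidean follow-the-regularized-leader; see also Chen et al. (2026) on mirror flows.

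The $N$-person convergence proofs of Lin et al. and of Anagnostides et al. (2026) apply the gradient inequality of Łojasiewicz to the common payoff on each face of the strategy space. We follow the same general scheme (Łojasiewicz, 1984), but that inequality does not suffice here. The response of play to regrets may be singular or unbounded, and it changes with time. We prove an inequality adapted to the potentials, using the method of Kurdyka (1998).

Sections 2 and 3 describe the model and the strategies. Section 4 contains the main theorem, followed by a two-person result that needs no additional smoothness. Section 5 proves that convexity is necessary, and shows by two examples that it is not sufficient by itself. Section 6 collects some remarks. Appendix A shows that the discrete-time theorem of HM also fails with three players, and Appendix B contains two technical tools.

## 2. Model

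### 2.1. Preliminaries

Each player $i=1,\dots,N$ has a finite action set $S^i$ and a payoff function $u^i$ on $S=\prod_i S^i$, extended linearly to the set $\Delta(S)$ of distributions on $S$. A profile of mixed actions is identified with its product distribution. The marginals of $z\in\Delta(S)$ are $z^i$ and $z^{-i}$, and the *regrets* of player $i$ are
$$D^i_k(z):=u^i(k,z^{-i})-u^i(z),\qquad k\in S^i.$$
A product distribution $q$ is a Nash equilibrium if and only if $D^i(q)\le 0$ for all $i$.

The game is a (weighted) *potential game* if $u^i(s)=\alpha_i u(s)+v^i(s^{-i})$ for some functions $u,v^i$ and numbers $\alpha_i>0$ (Monderer and Shapley, 1996). The terms $v^i$ do not affect regrets, and all our conditions on strategies are preserved when regrets are rescaled. We therefore take $u^i=u$ and call $u$ the *common payoff*.

We write $\|\cdot\|$ for the $l^1$-norm, $[x]_+$ for the positive part of a vector, and $\mathbf 1=(1,\dots,1)$. For a regret vector $x$ we put $|x|:=\|[x]_+\|$. The letters $c,C$ denote positive constants that may change from line to line.

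### 2.2. Dynamics

At time $t\ge1$ the *play* is a product distribution $q(t)$. The time-average play starts at some $z(1)\in\Delta(S)$ and obeys $\dot z=(q-z)/t$, that is,
$$z(t)=\frac1t\Big(z(1)+\int_1^t q(\tau)\,d\tau\Big).\tag{2.1}$$
Let $R^i(t):=tD^i(z(t))$ be the *cumulative* regrets and $r^i(t):=D^i(q(t))$ the *current* regrets. Then
$$\dot R^i=r^i,\qquad q^i\cdot r^i=0.\tag{2.2}$$

## 3. Regret-based strategies

### 3.1. Potential functions

As in HM, a *potential* is a function $P:\mathbb R^m\to\mathbb R$ such that:

- **(P1)** $P$ is $C^1$, vanishes on $\mathbb R^m_-$, and is positive elsewhere;
- **(P2)** $\nabla P(x)\ge0$ and $\nabla P(x)\cdot x>0$ for $x\notin\mathbb R^m_-$;
- **(P3)** $P(x)=P([x]_+)$;
- **(P4)** $\rho_1P(x)\le\nabla P(x)\cdot x\le\rho_2P(x)$ for some constants $0<\rho_1\le\rho_2$.

Since $D^i$ is bounded, we require (P4) only on bounded sets. By (P1) and (P3), $\nabla P(x)=\nabla P([x]_+)$, and $\nabla_kP(x)=0$ whenever $x_k\le0$. Put $\widehat\nabla P:=\nabla P/\|\nabla P\|$. Player $i$ *uses the potential* $P^i$ if
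$$q^i(t)=\widehat\nabla P^i\big(D^i(z(t))\big)\quad\text{whenever } D^i(z(t))\notin\mathbb R^{S^i}_-.\tag{3.1}$$
*Regret-matching* corresponds to $P(x)=\sum_k[x_k]_+^2$.

Except in Corollary 4.2, we assume, as does Theorem 4.4 of HM, that *every player has some positive regret at $t=1$*. A *solution* is a pair $(q,z)$ satisfying (2.1) and (3.1). We do not assume uniqueness. The first part of the next lemma is Theorem 3.1 and Lemma 3.3 of HM.

**Lemma 3.1.** *Along any solution, $x(t):=D^i(z(t))$ satisfies $ct^{-\rho_2}\le P^i(x(t))\le Ct^{-\rho_1}$. If $q(t)\to q^*$, then $z(t)\to q^*$ and $q^*$ is a Nash equilibrium.*

**Proof.** By (2.2), $\dot x=(r^i-x)/t$. Hence $\frac{d}{dt}P^i(x)=-\nabla P^i(x)\cdot x/t$ as long as $P^i(x)>0$, and (P4) gives the bounds. In particular $|x(t)|\to0$. If $q(t)\to q^*$, then $z(t)\to q^*$ by (2.1), so $D^i(q^*)\le0$ for all $i$. □

Thus (3.1) applies at all times, $q$ is continuous, and $z$ is $C^1$.

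If $P^i$ is (positively) homogeneous, the strategy is scale-invariant, and (2.2) gives
$$q^i=\widehat\nabla P^i(R^i),\qquad P^i(R^i(t))\ \text{is constant}.\tag{3.2}$$
A function is *quasi-convex* if its sublevel sets are convex. If $P$ is quasi-convex and homogeneous of degree $\rho$, then $P^{2/\rho}$ is the squared gauge of $\{P\le1\}$. It is a convex potential that defines the same strategy.

### 3.2. Regular potentials

The *faces* of the orthant are the sets $\{x\ge0: x_k>0\text{ exactly for }k\in J\}$, for $J\neq\emptyset$. Suppose the restriction of $P$ to each face is $C^2$. For $x\notin\mathbb R^m_-$, let $H(x)$ be the Hessian at $[x]_+$ of the restriction to the face containing $[x]_+$, completed by zeros to an $m\times m$ matrix.

A function is *tame* if it is definable in the structure $\mathbb R_{\rm an}^{\mathbb R}$ (see Appendix B). This covers semialgebraic functions, real powers, analytic functions on compact boxes, and their compositions.

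A potential is *regular* if there are $\rho>1$ and $\gamma,\kappa,\varepsilon_0,c,C>0$ such that the following hold for $0<|x|<\varepsilon_0$.

- **(Q1)** $P$ is $C^2$ on each face, and for all $k$
$$P(x)\ge c|x|^\rho,\qquad \|\nabla P(x)\|\le C|x|^{\rho-1},\qquad \big(\widehat\nabla_kP(x)\big)^\gamma\,|H_{kk}(x)|\le C|x|^{\rho-2}.$$
- **(Q2)** The vector $e(x):=H(x)x-(\rho-1)\nabla P(x)$ satisfies
$$(e(x)\cdot\xi)^2\le C|x|^{\rho+2\kappa}\;\xi\cdot H(x)\xi\quad\text{for all }\xi\in\mathbb R^m.$$
- **(Q3)** Either $P$ is tame on $\{|x|<\varepsilon_0\}$, or it is *uniformly curved* there, meaning that
$$\xi\cdot H(x)\xi\ge\frac{c}{|x|}\sum_k\nabla_kP(x)\,\xi_k^2\quad\text{whenever }\xi\cdot\nabla P(x)=0.$$

Condition (Q1) is a smoothness requirement. It holds for every homogeneous $C^2$ potential, and it also lets the Hessian blow up as an action drops out. Condition (Q2) combines convexity, $H\ge0$, with approximate homogeneity near the origin. For $P$ homogeneous of degree $\rho$, Euler's identity gives $e=0$, and (Q2) is exactly $H\geq 0$. In the tame case of (Q3) the Hessian may be singular.

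**Proposition 3.2.**

(a) *If $P$ is homogeneous of degree $\rho$, quasi-convex, and satisfies (Q1) and (Q3), then $P^{2/\rho}$ is regular.*

(b) *Let each $f_k:\mathbb R\to\mathbb R$ be continuous, zero on $(-\infty,0]$, and positive and $C^1$ on $(0,\infty)$. Suppose that for some $\alpha,\kappa>0$ and all $k$,*
$$yf_k'(y)/f_k(y)=\alpha+O(y^\kappa)\quad\text{as }y\downarrow0.$$
*Then $P(x)=\sum_k\int_0^{x_k}f_k$, which prescribes probabilities proportional to $f_k(D^i_k)$, is regular.*

**Proof.** (a) The Hessian of $P^a$ is $aP^{a-1}H+a(a-1)P^{a-2}\nabla P\,\nabla P^{\top}$. Hence (Q1), with $\rho$ replaced by $2$, and (Q3) pass to $P^{2/\rho}$. This function is convex and homogeneous, so (Q2) holds.

(b) Integration shows that $f_k(y)/y^\alpha$ has a positive limit at $0$, and then so does $f_k'(y)/y^{\alpha-1}$. This gives (P1)–(P4), and (Q1) with $\rho=\alpha+1$ and $\gamma=1/\alpha$. For $x_k>0$ we have $e_k=x_kf_k'-\alpha f_k=O(x_k^{\alpha+\kappa})$. Therefore $\sum_{k:x_k>0}e_k^2/f_k'\le C|x|^{\rho+2\kappa}$, and (Q2) follows from the Cauchy–Schwarz inequality. Finally, $f_k'(x_k)\ge\alpha f_k(x_k)/(2|x|)$ for small $|x|$, so $P$ is uniformly curved. □

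Part (b) includes the $l^p$ rules $f_k(y)=[y]_+^{p-1}$ for all $1<p<\infty$. It also includes rules that are not scale-invariant, such as $e^{[y]_+}-1$ and $\tanh[y]_+$.

## 4. Nash equilibria

### 4.1. N-person potential games

Our main result allows different players to use different potentials, of different degrees $\rho$.

**Theorem 4.1.** *Let $\Gamma$ be an $N$-person potential game in which every player uses a regular potential. For every solution there are a Nash equilibrium $q^*$ and a number $\delta>0$ such that*
$$\|q(t)-q^*\|+\|z(t)-q^*\|=O(t^{-\delta}).$$
*Moreover, $u(q(t))=u(q^*)+O(t^{-1-\delta})$ and $u(z(t))=u(q^*)+O(1/t)$.*

**Proof.** Decreasing $\kappa$ and $\varepsilon_0\le1$ and increasing $\gamma$, we make these constants common to all players. We consider only $t\ge t_0$, with $t_0$ large. When dealing with one player we omit the index $i$ and write $x=D^i(z(t))$. There are four steps.

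**Step 1.** *There are $c_0,C_0>0$ with $c_0/t\le|x(t)|\le C_0/t$.*

By (Q1) and (P4), $P(x)$ is of exact order $|x|^\rho$ and $\|\nabla P(x)\|$ is of exact order $|x|^{\rho-1}$. Since $x\cdot Hx=e\cdot x+(\rho-1)\nabla P\cdot x$, taking $\xi=x$ in (Q2) gives
$$(e\cdot x)^2\le C|x|^{\rho+2\kappa}\big(|e\cdot x|+|x|^\rho\big).$$
Hence $|e\cdot x|\le C|x|^{\rho+\kappa}$. On each face, $e$ is the gradient of $E(x):=\nabla P(x)\cdot x-\rho P(x)$. Integrating along the ray from $0$ to $[x]_+$ yields $|E(x)|\le C|x|^\kappa P(x)$. Therefore
$$\frac d{dt}\log\big(t^\rho P(x)\big)=-\frac{E(x)}{tP(x)}=O\big(|x|^\kappa/t\big).$$
This is integrable, because $|x|^\rho\le Ct^{-\rho_1}$ by Lemma 3.1. So $t^\rho P(x(t))$ has a finite positive limit, which proves the step.

Enlarge $t_0$ so that $C_0/t_0<\varepsilon_0$, and define
$$g:=t^{\rho-1}\nabla P(x),\qquad A:=t^{\rho-2}H(x),\qquad b:=t^{\rho-2}e(x).$$
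For *any* pair $(t,x)$ with $t\ge t_0$ and $c_0\le t|x|\le C_0$, conditions (Q1) and (Q2) imply that $A$ is positive semidefinite and
$$c\le\|g\|\le C,\qquad g_k^\gamma A_{kk}\le C,\qquad |b\cdot\xi|\le Ct^{-1-\kappa}\sqrt{\xi\cdot A\xi}\quad\text{for all }\xi.\tag{4.1}$$
The mixed action is $g/\|g\|$. Put
$$h:=\Big(\sum_i r^i\cdot A^ir^i\Big)^{1/2},\qquad \eta:=h+t^{-1-\kappa}.$$

The function $g(t)$ need not be differentiable where a regret vanishes. Partition the time axis into finitely many sets, according to which regrets of which players are positive. Near any time $t$, and on the set containing $t$, the function $g$ agrees with the $C^1$ function obtained by replacing the regrets that are non-positive at $t$ by zero. In Steps 2 and 4, a dot or $d/dt$ refers to the derivative at $t$ computed from these $C^1$ functions. By Lemma B.1, a continuous function whose derivative in this sense is everywhere non-negative is non-decreasing.

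**Step 2.** *For a sufficiently large constant $K$, the function $V:=u(q)-Kt^{-1-2\kappa}$ satisfies*
$$\dot V\ge c\eta^2.\tag{4.2}$$
*In addition, for every player and action,*
$$\Big|\frac d{dt}\,g_k^{1+\gamma/2}\Big|\le C\eta.\tag{4.3}$$

From $\dot x=(r-x)/t$ we get $\dot g=Ar-b$. The coordinates of $\dot q^i$ sum to zero and $r^i\cdot g^i=0$, so
$$\frac d{dt}u(q)=\sum_ir^i\cdot\dot q^i=\sum_i\frac{r^i\cdot A^ir^i-b^i\cdot r^i}{\|g^i\|}\ge ch^2-Ct^{-1-\kappa}h\ge \frac c2h^2-C't^{-2-2\kappa}.$$
This gives (4.2). By the Cauchy–Schwarz inequality for $A$, and by (4.1) with $\xi$ the $k$th unit vector, $|\dot g_k|\le C\sqrt{A_{kk}}\,\eta$. Multiplying by $g_k^{\gamma/2}$ gives (4.3).

By (4.2) and Lemma B.1, $V+c't^{-1-2\kappa}$ is non-decreasing for some $c'>0$. Hence $V$ increases strictly to a finite limit $v$.

**Step 3.** *There is $\mu\in(1/2,1)$ such that $\eta\ge c(v-V)^\mu$ for all large $t$.*

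Call a player *tame* if his potential satisfies the first alternative of (Q3), and *curved* otherwise. A *configuration* consists of:

- a number $t\ge t_0$;
- for each tame player, a vector $y^i\ge0$ with $c_0\le\|y^i\|\le C_0$;
- for each curved player, a mixed action $q^i$.

For a tame player put $x^i=y^i/t$, and define $g^i,A^i,b^i$ and $q^i=g^i/\|g^i\|$ as above. A configuration then determines $q$, the vectors $r^i=D^i(q)$, the value $V$, and
$$\tilde\eta:=\Big(\sum_{i\text{ tame}}r^i\cdot A^ir^i+\sum_{i\text{ curved}}\sum_kq^i_k(r^i_k)^2\Big)^{1/2}+t^{-1-\kappa}.$$
All of these are tame functions of the configuration. At each time the solution defines a configuration, with $y^i=[R^i]_+$. For a curved player, (Q3) and Step 1 give $r\cdot Ar\ge c\sum_kq_kr_k^2$. Thus $\eta\ge c\tilde\eta$ along the solution.

For small $\lambda>0$, let $\omega(\lambda)$ be the infimum of $\tilde\eta$ over configurations with $V=v-\lambda$. Such configurations exist, since the solution passes through one. It suffices to prove that $\omega(\lambda)\ge c\lambda^\mu$.

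By (T1) and (T2) of Appendix B there is a tame curve of configurations, parametrized by $\lambda$, on which
$$V=v-\lambda,\qquad \tilde\eta\le\omega(\lambda)+\lambda.$$
By (T3), for small $\lambda$ this curve is $C^1$ and the supports of all $y^i$ and $q^i$ are constant. Let a prime denote $d/d\lambda$. Let $\ell(\lambda)$ be the sum of the absolute values of the derivatives of the following bounded tame functions: $t^{-\kappa}$; the coordinates of $y^i$ and $g^i$ for tame players; and $\sqrt{q^i_k}$ for curved players. By (B.1), $\ell\le C\lambda^{-\mu}$ for some $\mu\in(1/2,1)$. Note that $t^{-1-\kappa}|t'|\le\ell/\kappa$.

For a tame player, differentiating $g=t^{\rho-1}\nabla P(y/t)$ gives $g'=Ay'-bt'$. Put $a:=\sqrt{y'\cdot Ay'}$. By (4.1),
$$a^2=y'\cdot g'+(b\cdot y')\,t'\le\ell^2+Ca\ell,$$
so $a\le C\ell$. Consequently
$$|r\cdot q'|=\frac{|r\cdot Ay'-(b\cdot r)\,t'|}{\|g\|}\le C\sqrt{r\cdot Ar}\,(a+\ell)\le C\tilde\eta\ell.$$
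For a curved player,
$$|r\cdot q'|=2\Big|\sum_kr_k\sqrt{q_k}\,(\sqrt{q_k})'\Big|\le2\tilde\eta\ell.$$
Finally, $|(t^{-1-2\kappa})'|\le Ct^{-1-\kappa}\ell\le C\tilde\eta\ell$. Adding these bounds,
$$1=|V'|\le C\tilde\eta\ell\le C\big(\omega(\lambda)+\lambda\big)\lambda^{-\mu}.$$
Since $\mu<1$, it follows that $\omega(\lambda)\ge c\lambda^\mu$ for small $\lambda$.

**Step 4.** *Conclusion.*

Let $d(t):=v-V(t)>0$. By (4.2) and Step 3, for large $t$,
$$\frac{\mathrm d}{\mathrm dt}\,d^{1-2\mu}\ge c\,d^{-2\mu}\eta^2\ge c,\qquad \frac{\mathrm d}{\mathrm dt}\,d^{1-\mu}\le-c\,d^{-\mu}\eta^2\le-c\eta.$$
The first inequality and Lemma B.1 give $d(t)=O(t^{-1/(2\mu-1)})$, where $1/(2\mu-1)>1$. The second, together with (4.3) and Lemma B.1, shows that both functions $Cd^{1-\mu}\pm g_k^{1+\gamma/2}$ are non-increasing when $C$ is large. Hence
$$\big|g_k(\tau)^{1+\gamma/2}-g_k(t)^{1+\gamma/2}\big|\le C\,d(t)^{1-\mu}\quad\text{for all }\tau\ge t.$$
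So each $g^i$ converges at a polynomial rate. Since $\|g^i\|\ge c$, so does $q$. Its limit $q^*$ is a Nash equilibrium by Lemma 3.1, and $u(q^*)=v$. Also
$$u(q(t))-v=Kt^{-1-2\kappa}-d(t)=O(t^{-1-\delta})$$
for small $\delta\in(0,1)$. The assertions about $z$ follow from (2.1). □

Arbitrary initial conditions can be handled by the convention (4.9) of HM. Player $i$ holds a fixed mixed action until the first time $t$ at which one of his regrets is at least $1/t$, and follows (3.1) afterwards.

**Corollary 4.2.** *Under this convention, Theorem 4.1 holds for every $z(1)$.*

**Proof.** After the last switch, the players who have switched satisfy (2.2) and (3.1), with current regrets computed in the potential game obtained by freezing the others. The estimates above use only these equations, so they apply. A player who never switches has all regrets below $1/t$. Thus $D^i(q^*)\le0$ for every player. □

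### 4.2. Two-person potential games

For two players and homogeneous potentials, convergence of the play requires neither (Q1) nor (Q3).

**Theorem 4.3.** *In a two-person potential game, suppose both players use homogeneous quasi-convex potentials. Then along every solution, $q(t)$ and $z(t)$ converge to a single Nash equilibrium.*

The last part of the proof uses a Lyapunov function centered at a limit point, an idea of Losert and Akin (1983). The function $F$ below is a version of the Fenchel coupling of Mertikopoulos and Sandholm (2016).

**Proof.** By (3.2), $R^i(t)$ stays on the boundary of the convex set $K^i:=\{P^i\le P^i(R^i(1))\}$, and $[R^i(t)]_+$ stays in the compact set $Y^i:=\partial K^i\cap\mathbb R^{S^i}_+$. For a profile $p$ and $x=(x^1,x^2)\in K^1\times K^2$, put
$$F(p,x):=\sum_i\Big(\max_{y\in K^i}p^i\cdot y-p^i\cdot x^i\Big).$$
The maxima are attained on $Y^i$, so $F$ is continuous, and $F(p,x)\ge F(p,[x]_+)\ge0$. Each $K^i$ has a unique normal at each boundary point. Hence for $x\in Y^1\times Y^2$, we have $F(p,x)=0$ if and only if $p^i=\widehat\nabla P^i(x^i)$ for both $i$. By compactness, for each $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that, for all $p$ and $t$,
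$$F(p,R(t))<\delta(\varepsilon)\ \Longrightarrow\ \|q(t)-p\|<\varepsilon.\tag{4.4}$$

Let $W(t):=\int_1^tu(q(\tau))\,d\tau$ and $a(t,\tau):=u(q^1(t),q^2(\tau))+u(q^1(\tau),q^2(t))$. By (2.2),
$$F(q(t),R(t'))=\sum_iq^i(t)\cdot\big(R^i(t)-R^i(t')\big)=\int_{t'}^ta(t,\tau)\,d\tau-2W(t)+2W(t').$$
Add this identity for $t'=t_1$ and $t'=t_2$, and integrate over $[t_1,t_2]$. The two double integrals cancel because $a$ is symmetric, leaving
$$\int_{t_1}^{t_2}\big[F(q(t),R(t_1))+F(q(t),R(t_2))\big]dt=2\int_{t_1}^{t_2}\big[W(t_1)+W(t_2)-2W(t)\big]dt.\tag{4.5}$$
The left side is non-negative. So there is no interval in whose interior $W$ lies strictly above its chord, and $W$ is convex. Thus $u(q(t))$ is non-decreasing; let $v$ be its limit.

Fix $T>0$ and take $t_2=t_1+T$. The right side of (4.5) tends to $0$ as $t_1\to\infty$, and so does the minimum of the integrand on the left. By (4.4),
$$q(t+T)-q(t)\to0\quad\text{for each fixed }T.\tag{4.6}$$

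Choose $t_n\to\infty$ with $q(t_n)\to q^*$, so that $u(q^*)=v$. Call an action $k$ of player $i$ *inferior* if $D^i_k(q^*)<0$. By (4.6) and bounded convergence, $R^i(t_n+T)-R^i(t_n)\to TD^i(q^*)$. Cumulative regrets are bounded above. Replacing $t_n$ by $t_n+T$ with $T$ large, we may therefore assume that all inferior actions have negative cumulative regret at $t_n$.

Let $G(t):=F(q^*,R(t))$. For large $n$, every action in the support of $q^*$ is played at $t_n$, and so has positive regret. Thus $G(t_n)=F(q^*,[R(t_n)]_+)$, which tends to $0$ because $F(q(t_n),[R(t_n)]_+)=0$. Moreover,
$$\dot G=2u(q)-u(q^{*1},q^2)-u(q^1,q^{*2})=2\big(u(q)-v\big)-\sum_iq^i\cdot D^i(q^*).$$
Take $\varepsilon$ so small that inferior actions have negative current regret throughout the closed $\varepsilon$-ball around $q^*$, and take $n$ with $G(t_n)<\delta(\varepsilon)$. From $t_n$ on, as long as $q$ stays in that ball, inferior actions keep negative cumulative regret and are not played, so $\dot G\le0$. By (4.4), $q$ never reaches the boundary of the ball. Hence $q(t)\to q^*$, and Lemma 3.1 completes the proof. □

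## 5. Non-convergence

### 5.1. Convexity is necessary

**Theorem 5.1.** *Let $P$ be any homogeneous potential on $\mathbb R^m$ that is not quasi-convex. Let player 1 use $P$, and let the other players use regret-matching.*

(a) *In some three-person game with identical payoffs there is a solution whose marginals $(z^1(t),z^2(t),z^3(t))$ converge to a profile that is not a Nash equilibrium.*

(b) *In some two-person game with identical payoffs there is a solution whose play is periodic and does not converge to the set of Nash equilibria.*

**Proof.** Define $w:\mathbb R^m\to\mathbb R$ by $P(x-w(x)\mathbf 1)=1$. By homogeneity, (P2) and the implicit function theorem, $w$ is well defined and $C^1$, with $\nabla w(x)=\widehat\nabla P(x-w(x)\mathbf 1)$. The set $\{w\le0\}=\{P\le1\}$ is not convex. So there are $x^0,\xi\in\mathbb R^m$ such that $\varphi(\theta):=w(x^0+\theta\xi)$ is non-positive at $0$ and $1$ and positive somewhere between.

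By Sard's theorem, $\varphi$ has a regular value $\lambda\in(0,\max_{[0,1]}\varphi)$. Let $(\theta_0,\theta_1)\subset(0,1)$ be a component of $\{\varphi>\lambda\}$. Then $\varphi'(\theta_0)>0>\varphi'(\theta_1)$. For small $\varepsilon>0$ put
$$X(\theta):=\varepsilon\big(x^0+\theta\xi-\varphi(\theta)\mathbf 1\big),\qquad Q(\theta):=\widehat\nabla P(X(\theta)).$$
We have $\varphi'=\xi\cdot Q$, so $\xi$ has coordinates of both signs. Choose a probability vector $p$ with $p\cdot\xi=0$ and $\nu:=\sum_kp_k\xi_k^2>0$. Put $x:=X(\theta_0)$ and $\beta:=2p\cdot x$. For small $\varepsilon$ we have $|\beta|<1$ and $|\beta\xi_k|\le\nu$ for all $k$.

(a) Player 1 has actions $1,\dots,m$, and players 2 and 3 have actions $+1,-1,o$. Let $L:=1+3\max_k|\xi_k|$. For $j,l\in\{\pm1\}$ set
$$u(k,j,l)=\xi_k(j+l+jl),\qquad u(k,j,o)=u(k,o,l)=-L,\qquad u(k,o,o)=2x_k-L-2.$$
Let $z(1)$ give probability $p_k/2$ to $(k,o,o)$ and probability $p_k(1-\beta\xi_kjl/\nu)/8$ to $(k,j,l)$.

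Conditionally on the second kind of profile, $\xi_k$, $j$, $l$, $jl$, $\xi_kj$ and $\xi_kl$ have mean zero, and the mean payoff is $-\beta$. The initial regrets are therefore
$$D^1_k=\tfrac12(2x_k-\beta)+\tfrac12\beta=x_k,$$
and, for $i=2,3$,
$$D^i_{\pm1}=\tfrac12(2-\beta)+\tfrac12\beta=1,\qquad D^i_o=\tfrac12(\beta-L)<0.$$

For $|\zeta|\le1/2$ write $y=y(\zeta):=\zeta/\sqrt{1-\zeta^2}$, and consider the system
$$\varepsilon\dot\theta=2y+y^2,\qquad\dot\zeta=(1+y)\varphi'(\theta).\tag{5.1}$$
It preserves $\Lambda(\zeta)-\varepsilon\varphi(\theta)$, where $\Lambda(0)=0$ and $\Lambda'=(2y+y^2)/(1+y)$. Note that $\Lambda'$ has the sign of $\zeta$. For small $\varepsilon$, the set
$$\big\{(\theta,\zeta)\in[\theta_0,\theta_1]\times[-\tfrac12,\tfrac12]:\ \Lambda(\zeta)=\varepsilon(\varphi(\theta)-\lambda)\big\}$$
is thus a closed $C^1$ curve. The vector field (5.1) is continuous, tangent to this curve, and nowhere zero on it. So (5.1) has a periodic solution that runs around the curve, starting from $(\theta_0,0)$ at $t=1$.

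Along this solution let player 1 play $Q(\theta)$, and let players 2 and 3 play $\pm1$ with probabilities $(1\pm y)/2$. The current regrets are, for $i=2,3$ and $j=\pm1$,
$$r^1=(2y+y^2)(\xi-\varphi'\mathbf 1)=X'(\theta)\dot\theta,\qquad r^i_j=(j-y)(1+y)\varphi'=(j-y)\dot\zeta,\qquad r^i_o<0.$$
Integrating gives $R^1=X(\theta)$, $R^i_{\pm1}=\sqrt{1-\zeta^2}\pm\zeta>0$ and $R^i_o<0$. The proposed play therefore satisfies (3.1).

The marginals of $z(t)$ converge to the averages of the mixed actions over one period; denote averages by bars. Since $\theta$ is periodic, $2\bar y+\overline{y^2}=0$. Against the limiting marginals, action $k$ of player 1 thus earns
$$\xi_k(2\bar y+\bar y^2)=-\xi_k\big(\overline{y^2}-\bar y^2\big).$$
The variance $\overline{y^2}-\bar y^2$ is positive. Since $\xi\cdot Q(\theta)$ takes both signs along the orbit, the support of $\bar Q$ contains actions with $\xi_k$ of both signs. Hence $\bar Q$ is not a best reply.

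(b) Omit player 3, and set $u(k,j)=\xi_kj$ and $u(k,o)=2x_k-2$. Let $z(1)$ give probability $p_k/2$ to $(k,o)$ and $p_k(1-\beta\xi_kj/\nu)/4$ to $(k,j)$. The initial regrets are $D^1=x$, $D^2_{\pm1}=1$ and $D^2_o=\beta-1<0$.

Repeat the construction with $\varepsilon\dot\theta=y$, $\dot\zeta=\varphi'(\theta)$ and $\Lambda'=y$. On the periodic orbit $y=O(\sqrt\varepsilon)$, so $r^2_o=2x\cdot Q-2-y\varphi'<0$ for small $\varepsilon$, and we again obtain a solution. At each return to $(\theta_0,0)$, player 2 mixes equally between two actions whose payoffs $\pm\varphi'(\theta_0)$ differ. □

Proposition 3.2 and Theorems 4.1, 4.3 and 5.1 together give the characterization.

**Corollary 5.2.** *Let $P$ be a homogeneous potential, and consider all solutions in which each player uses either $P$ or regret-matching. The following are equivalent:*

(i) *$P$ is quasi-convex.*

(ii) *In all two-person potential games, the play converges to a Nash equilibrium.*

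*If $P$ is also tame and satisfies (Q1), for instance if it is semialgebraic and $C^2$, then these are equivalent to each of the following:*

(iii) *In all potential games, with any number of players, the play converges to a Nash equilibrium.*

(iv) *In all three-person potential games, the marginals of $z(t)$ converge to the set of Nash equilibria.*

### 5.2. Convex potentials that are not homogeneous

In Theorem 4.1 one cannot replace (Q2) by plain convexity.

**Proposition 5.3.** *There is a convex, uniformly curved $C^2$ potential satisfying (Q1) with the following property. In some three-person game with identical payoffs in which everyone uses it, there is a solution whose marginals do not converge to the set of Nash equilibria.*

The proof detects oscillation by means of two identical players and an unused action of a third. This device appears in Lin et al. (2026, Theorem 5), where the oscillation has a different source.

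**Proof.** Let $f(y)=y^2e^{\sin\log y}$ for $y>0$ and $f(y)=0$ otherwise, and let $P(x)=\sum_k\int_0^{x_k}f$. Since $yf'(y)/f(y)=2+\cos\log y\in[1,3]$, this is a potential with the stated properties, with $\rho=3$. Put
$$p(t):=\frac{f(e^{-\pi}/t)}{f(1/t)+f(e^{-\pi}/t)}=\frac1{1+e^{2\pi-2\sin\log t}}.$$
Let $p_0$ be a limit point of $t^{-1}\int_1^tp$ as $t\to\infty$. Since $p$ is a non-constant periodic function of $\log t$, integration over $[e^{-2\pi}t,t]$ shows that
$$2\varepsilon:=\liminf_{t\to\infty}\frac1t\int_1^t(p-p_0)^2>0.$$

Each player has actions $a,b,o$. Let $\phi(a)=1$, $\phi(b)=e^{-\pi}$ and $\phi(o)=0$, and set
$$u(s^1,s^2,o)=\phi(s^1)+\phi(s^2),\qquad u(s^1,s^2,a)=2,\qquad u(s^1,s^2,b)=2+\psi(s^1,s^2).$$
Here $\psi=-L$ if $s^1$ or $s^2$ equals $o$, and otherwise
$$\psi(s^1,s^2)=\varepsilon-(1_{s^1=b}-p_0)(1_{s^2=b}-p_0).$$
Start from the pure profile $(o,o,o)$. In the order $a,b,o$, the initial regrets are $(1,e^{-\pi},0)$ for players 1 and 2, and $(2,2-L,0)$ for player 3.

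While player 3 plays $a$, the cumulative regrets of players 1 and 2 do not change. So each of them plays $b$ with probability $p(t)$, and $a$ otherwise. Meanwhile $R^3_a=2$, $R^3_o\le0$, and
$$R^3_b(t)=2-L+\int_1^t\big(\varepsilon-(p-p_0)^2\big).$$
The integral tends to $-\infty$, so for large $L$ we have $R^3_b<0$ at all times. This gives a solution in which player 3 always plays $a$. One limit point of its marginals has players 1 and 2 playing $b$ with probability $p_0$. There player 3 gains $\varepsilon$ by switching to $b$. □

### 5.3. Convex potentials that are only $C^1$

Theorem 4.3 does not extend to three players, even for tame potentials. Some smoothness condition such as (Q1) is needed.

**Proposition 5.4.** *There is a convex, homogeneous, semialgebraic potential with the following property. In some three-person game with identical payoffs in which everyone uses it, there is a solution whose play is periodic and is never a Nash equilibrium.*

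**Proof.** The actions are the five angles $\alpha=2\pi k/5$. Define a completely mixed action $Q(\theta)$ and a positive vector $X(\theta)$ by
$$Q_\alpha(\theta)=\frac15+\frac{4\cos(\theta-\alpha)-\cos2(\theta-\alpha)}{50},\qquad X_\alpha(\theta)=3+\cos(\theta-\alpha)+\cos2(\theta-\alpha).$$
Orthogonality of characters gives
$$Q(\theta+\sigma)\cdot X(\theta)=\tfrac{63}{20}-\tfrac1{10}(1-\cos\sigma)^2.\tag{5.2}$$

We first construct $P$. For large $M$, let
$$B_\theta:=\big\{X(\theta)+d:\ Q(\theta)\cdot d+M\|d\|_2^{4/3}\le0\big\}.$$
This is a compact convex body with $C^1$ boundary. It contains $X(\theta)$ and lies in the positive orthant. For $X(\theta)+d\in B_\theta$ and $|\sigma|\le\pi$, (5.2) and Young's inequality give
$$Q(\theta+\sigma)\cdot(X(\theta)+d)\le\tfrac{63}{20}-c\sigma^4+C|\sigma|\,\|d\|_2-M\|d\|_2^{4/3}\le\tfrac{63}{20},$$
provided $M$ is large. So $Q(\theta)$ supports the closed convex set $K:=\operatorname{conv}\big(\bigcup_\theta B_\theta\big)-\mathbb R^5_+$ at $X(\theta)$.

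The set $K$ is semialgebraic, has $0$ in its interior, and has recession cone $\mathbb R^5_-$. It contains $x$ if and only if it contains $[x]_+$. It also has a unique normal at each boundary point. Indeed, write the point as $\sum_j\lambda_jx_j-n$, with $x_j\in B_{\theta_j}$, positive weights $\lambda_j$ summing to one, and $n\ge0$. Any normal there is a normal to $B_{\theta_1}$ at $x_1$. Hence the squared gauge $P$ of $K$ is a convex, homogeneous, semialgebraic potential, and $\widehat\nabla P(X(\theta))=Q(\theta)$.

The common payoff is
$$u(s)=\sin(s^1+s^2-2s^3)+\sin(s^2+s^3-2s^1)+\sin(s^3+s^1-2s^2).$$
Under $Q(\theta)$, the means of $e^{\mathrm i\alpha}$ and $e^{2\mathrm i\alpha}$ are $e^{\mathrm i\theta}/5$ and $-e^{2\mathrm i\theta}/20$. Therefore
$$u(\alpha,Q(\theta),Q(\theta))=\frac{\sin(\theta-\alpha)+2\sin2(\theta-\alpha)}{50}=-\frac{X_\alpha'(\theta)}{50},$$
and $u(Q(\theta),Q(\theta),Q(\theta))=0$. For small $\varepsilon>0$ take
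$$z(1)(s)=\frac1{125}\Big(1-2\varepsilon u(s)+\varepsilon\sum_{i\ne j}\big[\sin(s^i-2s^j)+\sin(s^i+s^j)\big]\Big),$$
where the sum is over ordered pairs. By orthogonality again, $u(z(1))=-3\varepsilon$ and $u(\alpha,z^{-i}(1))=\varepsilon(\cos\alpha+\cos2\alpha)$. So $D^i(z(1))=\varepsilon X(0)$.

With $\theta(t)=-(t-1)/(50\varepsilon)$, the play $q^i(t)=Q(\theta(t))$ has $R^i(t)=\varepsilon X(\theta(t))$, and is thus a solution. Its current regret vector $-X'(\theta)/50$ is non-zero and sums to zero, so it always has a positive coordinate. □

## 6. Remarks

(a) The exponent $\delta$ in Theorem 4.1 cannot be independent of $N$, even for regret-matching. Let $N\ge3$, $S^i=\{\pm1\}$ and $u(s)=-\prod_js^j$. For small $a>b>0$ take
$$z(1)(s)=2^{-N}\Big(1+a\prod_js^j-b\sum_i\prod_{j\ne i}s^j\Big).$$
The initial regrets are $a\pm b$. The symmetric solution has $R^i_{\pm1}=\sqrt{a^2+b^2-\zeta^2}\pm\zeta$, mean action $y=\zeta/\sqrt{a^2+b^2-\zeta^2}$, and $\dot\zeta=-y^{N-1}$. Thus $\|q(t)-q^*\|$ is of exact order $t^{-1/(N-2)}$, and $u(q^*)-u(q(t))$ is of exact order $t^{-1-2/(N-2)}$.

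(b) We do not know whether (Q3) can be dropped from Theorem 4.1. It is used only in Step 3.

(c) Our positive results concern continuous time. We do not claim an analog of Theorem 4.1 for the discrete-time process with sampled actions. The counterexample of Lin et al. (2026) shows that even a deterministic discretization can behave differently.

## Appendix A. Discrete-time dynamics with three players

In the discrete-time process, $z_t$ is the empirical distribution of the first $t$ action profiles. In period $t+1$, a player with some positive regret draws his action from $\widehat\nabla P^i(D^i(z_t))$. First-period play is arbitrary. For $C^2$ potentials, Theorem A.1 of HM gives almost sure convergence of the marginals to the set of Nash equilibria in two-person potential games. This fails with three players, even for the convex potentials considered by Viossat and Zapechelnyuk (2013).

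**Proposition A.1.** *In the game of Proposition 5.3, with the same potential, let the first profile be $(o,o,o)$. The probability that the marginals of $z_t$ converge to the set of Nash equilibria tends to $0$ as $L\to\infty$.*

**Proof.** Let $\tilde s^1_{t+1},\tilde s^2_{t+1}$, for $t\ge1$, be independent, each equal to $b$ with probability $p(t)$ and to $a$ otherwise. Since $p'(t)=O(1/t)$, the sums of $p$ and of $(p-p_0)^2$ up to time $T$ differ from the corresponding integrals by $O(\log T)$. The strong law of large numbers then gives two almost sure statements. First, $(p_0,p_0)$ is a limit point of the two empirical frequencies of $b$. Second,
$$\Sigma_T:=\sum_{t=2}^T\psi(\tilde s^1_t,\tilde s^2_t)\to-\infty.$$
The law of $(\Sigma_T)$ does not depend on $L$, so the event $\{\sup_{T\ge1}\Sigma_T<L-2\}$ has probability tending to $1$ as $L\to\infty$.

Couple the process so that players 1 and 2 use these draws for as long as player 3 has played only $a$ since period 2. On the event above, induction shows that $R^3_a=2$, $R^3_o\le0$ and $R^3_b=2-L+\Sigma_T<0$ after every period $T$. So player 3 plays $a$ forever. As in Proposition 5.3, the marginals have a limit point at which he can gain $\varepsilon$. □

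## Appendix B. Two technical tools

The first tool is a monotonicity criterion of a classical kind.

**Lemma B.1.** *Let $F$ be continuous on an interval that is the union of finitely many sets $T_1,\dots,T_n$. Suppose that for each $j$ and each $t\in T_j$ there is a function $F_t$, differentiable at $t$ with $F_t'(t)\ge0$, that agrees with $F$ on $T_j$ in a neighborhood of $t$. Then $F$ is non-decreasing.*

**Proof.** Adding $\varepsilon t$ to $F$ and then letting $\varepsilon\downarrow0$, we may assume $F_t'(t)>0$. Suppose $a<b$ and $F(a)>F(b)$. For $\lambda\in(F(b),F(a))$, let $t_\lambda$ be the last point of $[a,b]$ at which $F=\lambda$. Then $F<\lambda$ on $(t_\lambda,b]$, so $F$ is strictly decreasing on the uncountable set $\{t_\lambda\}$. Some $T_j$ contains uncountably many of these points, and one of those, $t$, is a limit of the others. Hence $F_t'(t)\le0$, a contradiction. □

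The second tool is the structure $\mathbb R^{\mathbb R}_{\rm an}$: the real field together with the restricted analytic functions and all real power functions. A set or function is tame if it is first-order definable in this structure, with real parameters. The structure is o-minimal and polynomially bounded (Miller, 1994). We use the following standard consequences (van den Dries and Miller, 1996).

- **(T1)** Algebraic operations, composition, partial differentiation, and infima over tame families of sets preserve tameness.
- **(T2)** Every tame family of non-empty sets has a tame selection.
- **(T3)** A tame real function of $\lambda\in(0,\varepsilon)$ is $C^1$ and monotone for small $\lambda$. It either vanishes for small $\lambda$ or is asymptotic to $c\lambda^a$ as $\lambda\downarrow0$, for some real $a$ and some real $c\ne0$.

If such a function $f$ is bounded, then $f'$ is tame and, by monotonicity, integrable near $0$. Applying (T3) to $f'$ gives
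$$|f'(\lambda)|=O(\lambda^{-\mu})\quad\text{for some }\mu<1.\tag{B.1}$$
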